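# SPECTRAL CONVERGENCE OF MAPPER AND OF EIGENVECTOR CASCADING FOR ARBITRARY DATA DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mike and Perea weight a mapper graph by the sizes of its cluster overlaps and follow its Laplacian eigenvectors from coarse to fine covers. Their experiments suggest that these eigenvectors have limits on the Reeb graph. We identify the limit and prove convergence with no manifold, density or Morse hypothesis. For every compact metric space, probability measure and continuous filter into $\mathbb R^k$, the rescaled random walk Laplacians of a dyadic mapper tower converge spectrally to the Laplacian of Cheeger's energy on the Reeb space. The convergence is monotone up to an explicit error, so a small eigenvalue seen at one scale persists at all finer scales. Although no uniform rate exists, the bases produced by double cascade converge whenever the limiting eigenvalues satisfy $\sum_m 1/(m(1+\lambda_m))<\infty$. This includes every Lipschitz filter on a compact manifold with a density bounded above and below. We also prove almost sure convergence from samples, and obtain a graph of bounded degree whose eigenvalues are consistent for every distribution on the unit cube.

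**Keywords** TDA Mapper · Reeb Space · Laplacian Eigenvectors · Cheeger Energy · Universal Consistency.

## 1 Introduction

Mapper [28] summarizes a data set by covering the range of a filter function, clustering the preimage of each cover set, and recording which clusters overlap. Its output is usually read by looking for flares and weakly attached regions. Topology cannot say how weakly a region is attached, but the low eigenvectors of a graph Laplacian can. For these eigenvectors to describe the data rather than the cover, they must settle down as the cover is refined. This raises two questions. Which operator do mapper Laplacians approximate? And when its eigenvalues are repeated or clustered, does following a basis from scale to scale lead to a limit?

### 1.1 Prior Work

Mike and Perea [22] studied the Laplacian eigenvectors of multiscale mapper [13]. Their *double cascade* pulls a coarse basis back along a parent map and projects it onto the corresponding fine eigenspace. From experiments they suggest that mapper eigenvectors converge in agreement with the Reeb graph [22, Subsection 1.2], and they leave open the analysis of the matching that cascade produces [22, Section 5]. Their stability bound concerns kernel weights on cover trees, and it does not tend to zero when the scale is repeatedly halved.

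Known limit theorems for mapper concern its topology, metric or measure [6, 9, 23, 24]. These do not control eigenvalues. Spectral convergence is known for kernel graphs on manifolds [3, 8, 17], on glued or intersecting manifolds [7, 21], and under Ricci curvature bounds [20]. Each result requires regularity of the underlying space. Divol [14] works on more general spaces, but compares empirical and population operators at the same bandwidth. Galerkin estimators, which do not produce graphs, are studied in [26].

Our limit object comes from analysis on metric spaces. Cheeger [10] defined an energy by relaxing upper gradients. For a measure on $\mathbb R^k$ it is quadratic [18] and is the energy studied in [4]. On doubling metric spaces, Ambrosio, Colombo and Di Marino [1] approximate it by graph energies up to constant factors. Inverse limits of graphs and polyhedra resembling our towers appear in [11, 25].

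### 1.2 Our Contribution

We show that overlap weights need no regularity of the data. For a scalar filter we use the graphs of [22], with intervals that overlap by half. For a filter into $\mathbb R^k$ we cover by the stars of a lattice triangulation and keep the edges parallel to the axes. At mesh $h$, Thm. 1 gives

$$\frac{2k}{h^2}\,\lambda_m(L_{rw})\longrightarrow\lambda_m(\Delta)\qquad\text{for every }m,$$

where $\Delta$ is an intrinsic Laplacian on the Reeb space. The eigenspaces below the essential spectrum converge too.

Convergence of eigenspaces does not imply convergence of double cascade, since successive projections can rotate a basis forever. Thm. 2 excludes this under a very weak growth condition on the eigenvalues, and bounds the total rotation by the eigenvalue error at the starting scale.

Thm. 3 treats mapper graphs computed from samples by single linkage. Under two further hypotheses it also allows any fixed overlap for scalar filters. Taking the filter to be the identity leads to Thm. 4: one explicit graph construction has consistent eigenvalues for *every* probability measure on the cube. We know of no earlier graph Laplacian shown to have this property.

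The proofs start from the observation that the mapper energy is exactly a finite element energy on the Reeb space. Several tools are borrowed. The geometry of path simplices is classical [5], as is monotone convergence of forms [27]. The shortest-path construction in Prop. 3.3 adapts an idea of Cheeger [10], in the form used by Eriksson-Bique [15] for the density theorem of [2]. Lemma 3.6 uses Young's point-removal argument [30]. Its summability condition is the one in Macaev's theorem on triangular truncation [19].

## 2 Multiscale Mapper Graphs: A variational perspective

Throughout, $X$ is a compact metric space, $\mu$ is a Borel probability measure with support $X$, and $f:X\to\mathbb R^k$ is continuous.

### 2.1 Reeb Spaces and their Energy

**Definition 2.1.** The *Reeb space* is the quotient $q:X\to R$ that collapses each connected component of each fiber of $f$ to a point.

By the monotone-light factorization theorem [29], $R$ is compact and metrizable. We fix a compatible metric. We identify functions on $R$ with their pullbacks to $X$. Thus $f$ is a function on $R$, and $H=L^2(R,q_*\mu)$ is a closed subspace of $L^2(X,\mu)$.

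**Definition 2.2.** A Borel function $g:R\to[0,\infty]$ is an *upper gradient* of a Borel function $u:R\to\mathbb R$ if

$$|u(\gamma(1))-u(\gamma(0))|\le\int_0^1 g(\gamma(t))\,|(f\circ\gamma)'(t)|\,dt$$

for every continuous $\gamma:[0,1]\to R$ with $f\circ\gamma$ Lipschitz. The *Reeb energy* of $u\in H$ is

$$E(u)=\inf\Big\{\liminf_n\int g_n^2\,d\mu\ :\ u_n\to u\text{ in }H,\ g_n\text{ an upper gradient of }u_n\Big\}.$$

This is Cheeger's definition, with lengths measured through the filter. The functional $E$ is convex and lower semicontinuous, and it involves no cover. We will prove that it is quadratic.

A set is *$\delta$-connected* if any two of its points are joined by a finite chain in the set with steps shorter than $\delta$. Every subset of $X$ has finitely many maximal $\delta$-connected subsets, its *$\delta$-components*. They are relatively open and closed, and they are the clusters of single linkage.

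**Lemma 2.3.** *For each $\epsilon>0$ there is $\eta>0$ such that every $\eta$-connected $A\subset X$ with $\operatorname{diam}f(A)\le\eta$ has $\operatorname{diam}q(A)\le\epsilon$.*

*Proof.* Otherwise take counterexamples with $\eta\to0$ whose closures converge in Hausdorff distance. The limit is connected and $f$ is constant on it, yet its image in $R$ has diameter at least $\epsilon$. This contradicts Def. 2.1. □

### 2.2 Constructing the Tower of Covers

**Definition 2.4.** Let $T_h$ be the triangulation of $\mathbb R^k$ cut out by the hyperplanes $z_s\in h\mathbb Z$ and $z_s\pm z_t\in2h\mathbb Z$ for $s\ne t$. For a vertex $v\in h\mathbb Z^k$, let $\varphi_v$ be its piecewise affine hat function and $S_v=\{\varphi_v>0\}$ its open star.

This triangulation is generated by reflecting the simplex $\{h\ge z_1\ge\dots\ge z_k\ge0\}$ in its facets, and $T_{h/2}$ subdivides $T_h$. In each $k$-simplex, the edges of length $h$ form a path of $k$ mutually orthogonal edges. We start this path at the vertex lying in $2h\mathbb Z^k$.

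Call $x$ *regular* if $f(x)$ lies on no hyperplane of the countably many triangulations in use. We assume that $\mu$-almost every point is regular. This holds after adding almost any constant vector to $f$, because only countably many parallel hyperplanes can carry mass. Such a shift changes neither $R$ nor $E$.

Put $h_i=2^{-i}$, and let $\delta_i>0$ decrease to zero at any rate.

**Definition 2.5.** The *clusters* of level $i$ are the $\delta_i$-components $U_a$ of the sets $f^{-1}(S_v)$, $v\in h_i\mathbb Z^k$. We call $v(a)=v$ the *label* of $a$. The *mapper graph* joins $a$ and $b$ when $U_a\cap U_b\neq\emptyset$ and $|v(a)-v(b)|=h_i$, with weight

$$W_{ab}=\mu(U_a\cap U_b).$$

For $k=1$ this is the whole nerve, weighted as in [22, Ex. 2].

Let $N_i$ be the nerve of the clusters. The labels define a map $F_i:|N_i|\to\mathbb R^k$ that sends each simplex bijectively onto a simplex of $T_{h_i}$. This gives each simplex of $N_i$ a Euclidean metric.

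Clusters are open, and they are unions of components of fibers. The functions $\psi_a=(\varphi_{v(a)}\circ f)\,1_{U_a}$ therefore form a continuous partition of unity on $R$. The associated nerve map $\pi_i:R\to|N_i|$ satisfies $F_i\circ\pi_i=f$. Write $\sigma_i(x)$ for the closed simplex spanned by the clusters containing $x$.

**Lemma 2.6.** *Let $j>i$ and let $b$ be a vertex of level $j$. Then $U_b$ lies in a cluster of level $i$. Moreover, there is a point $\pi_{ij}(b)\in|N_i|$ with $F_i(\pi_{ij}(b))=v(b)$ that belongs to $\sigma_i(x)$ for every $x\in U_b$.*

*Proof.* Let $v_0,\dots,v_l$ be the vertices of $T_{h_i}$ whose hat functions are positive at $v(b)$. These functions are nonnegative and affine on the simplices of $T_{h_j}$, so they are positive on the fine star of $v(b)$. Since $U_b$ is $\delta_i$-connected, it lies in one cluster $a_s$ with label $v_s$ for each $s$. Take $\pi_{ij}(b)=\sum_s\varphi_{v_s}(v(b))\,a_s$. □

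In particular the clusters form a cover tower. A *parent map* is any map $p$ from level $i+1$ to level $i$ with $U_b\subset U_{p(b)}$. We write $p^*u=u\circ p$.

## 3 Mapper Laplacians and Cascading

### 3.1 The Random Walk Laplacian as a Finite Element Operator

**Definition 3.1.** At level $i$, put $D_a=\sum_bW_{ab}>0$ and $L_{rw}=1-D^{-1}W$. The operator $A_i=2kh_i^{-2}L_{rw}$ is self-adjoint for the following norm, and has the following quadratic form:

$$\|u\|_i^2=\frac1{2k}\sum_aD_au_a^2,\qquad Q_i(u)=h_i^{-2}\sum_{\{a,b\}}W_{ab}(u_a-u_b)^2.$$

Its eigenvalues are $\lambda^i_1\le\lambda^i_2\le\cdots$. Eigenvalues with index beyond the dimension of a space are taken to be $\infty$.

We turn a vertex function $u$ into a function on the data in two ways. The first is the extension through the nerve map used in [22]:

$$I_iu=\sum_au_a\psi_a\in H.$$

For the second, list the clusters containing a regular point $x$ in path order as $a_0(x),\dots,a_k(x)$. Let $\omega$ be the probability vector $(1,2,\dots,2,1)/2k$ on $\{0,\dots,k\}$, and set

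$$J_iu(x,s)=u_{a_s(x)},\qquad J_iu\in\mathcal H:=L^2(\mu\otimes\omega).$$

We regard $H$ as a subspace of $\mathcal H$. Let $\nabla u(x)$ be the gradient of the affine function on $\mathbb R^k$ with value $u_{a_s(x)}$ at $v(a_s(x))$ for each $s$. Finally put $\varepsilon_i=\sqrt k\,h_i$.

**Lemma 3.2.** *Let $u$ be a vertex function of level $i$.*

1. *$Q_i(u)=\int|\nabla u|^2\,d\mu$.*
2. *For $j>i$ there is $u'$ of level $j$ with $I_ju'=I_iu$ and $Q_j(u')=Q_i(u)$.*
3. *$E(I_iu)\le Q_i(u)$.*
4. *$J_i$ is an isometry, and both $\|J_iu-I_iu\|$ and $\|J_{i+1}p^*u-J_iu\|$ are at most $\varepsilon_iQ_i(u)^{1/2}$.*

*Proof.* (1) The edges $\{a,b\}$ with $x\in U_a\cap U_b$ are the $k$ edges of the path at $x$. They are orthogonal, so

$$h_i^2|\nabla u(x)|^2=\sum_{s=1}^k(u_{a_s(x)}-u_{a_{s-1}(x)})^2.$$

Now integrate.

(2) Extend $u$ linearly over $|N_i|$ and put $u'_b=u(\pi_{ij}(b))$. By Lemma 2.6, $u$ and $u'$ define the same affine function at each regular point.

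(3) Let $\gamma$ be as in Def. 2.2. The function $\psi_a\circ\gamma$ equals $\varphi_{v(a)}\circ f\circ\gamma$ on some components of the set where the latter is positive, and vanishes elsewhere. Hence $I_iu\circ\gamma$ is Lipschitz, with derivative bounded by a constant times $|(f\circ\gamma)'|$. At almost every time when $\gamma$ is regular, the derivative is $\nabla u(\gamma)\cdot(f\circ\gamma)'$. So $|\nabla u|$, extended by a large constant to the null set of irregular points, is an upper gradient.

(4) Counting edge ends along the path at $x$ and integrating gives $\|J_iu\|=\|u\|_i$. Any two of the values $u_{a_s(x)}$ differ by at most $\varepsilon_i|\nabla u(x)|$. The number $I_iu(x)$ is a convex combination of these values, and $J_{i+1}p^*u(x,s)$ is one of them. □

### 3.2 Identifying the Limiting Energy

The next result is the converse of Lemma 3.2(3). One cannot mollify on $R$, and a cluster may contain many branches of $R$ at every scale. We therefore first move the function to a nerve by solving a shortest-path problem there.

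**Proposition 3.3.** *If $E(u)<\infty$ and $\epsilon>0$, there are a level $j$ and a vertex function $w$ with $\|I_jw-u\|<\epsilon$ and $Q_j(w)<E(u)+\epsilon$.*

*Proof.* By the definition of $E$, we may suppose that $u$ has an upper gradient $g\in H$, and prove the claim with $\|g\|^2$ in place of $E(u)$. After truncating and adding a constant, we may suppose $0\le u\le M$. By the Vitali–Carathéodory theorem we may enlarge $g$, with an arbitrarily small increase of its norm, so that it is lower semicontinuous and $g\ge c$ for some $c\in(0,1)$. By Lusin's theorem, choose a compact $K\subset R$, of measure as close to one as we wish, on which $u$ is continuous.

*Step 1: a function on the nerve.* For a simplex $\sigma$ of $N_i$, $i\ge1$, set

$$U_\sigma=\bigcup_{a\in\sigma}U_a,\qquad g_\sigma=\min\{i,\ \inf\nolimits_{U_\sigma}g\}.$$

A *path* in $|N_i|$ is a finite concatenation of segments, each assigned to a closed simplex $\sigma$ containing it. A segment costs $g_\sigma$ times its length. Define

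$$u_i(z)=\min\Big\{M,\ \inf\{u(x')+\text{cost of a path from }\pi_i(x')\text{ to }z\ :\ x'\in K\}\Big\}.$$

Then $u_i$ is $g_\sigma$-Lipschitz on each closed simplex $\sigma$, and $u_i\circ\pi_i\le u$ on $K$.

*Step 2: $u_i\circ\pi_i\to u$ pointwise on $K$.* Suppose this fails at $x\in K$. Then there is $\epsilon'>0$ such that, along a subsequence, there are points $x_i\in K$ and paths $\gamma_i$ from $\pi_i(x_i)$ to $\pi_i(x)$ with

$$u(x_i)+\operatorname{cost}(\gamma_i)\le u(x)-\epsilon'.\tag{1}$$

Their lengths $\ell_i$ are at most $M/c$, so we may assume $\ell_i\to\ell$. Parametrize $\gamma_i$ at constant speed on $[0,1]$, and let $\sigma(i,t)$ be the simplex in use at time $t$. Choose $y_i(t)\in q(U_{\sigma(i,t)})$ with $y_i(0)=x_i$ and $y_i(1)=x$.

Each $U_\sigma$ is $\delta_i$-connected, and consecutive simplices of a path share a vertex. So the union of the sets $U_\sigma$ used between times $s$ and $t$ is $\delta_i$-connected. Its image under $f$ has diameter at most $\ell_i|t-s|+O(h_i)$. By Lemma 2.3, the maps $y_i$ are asymptotically equicontinuous. The Arzelà–Ascoli argument gives a subsequence converging uniformly to a continuous curve $\gamma$ in $R$. The curve $f\circ\gamma=\lim F_i\circ\gamma_i$ is $\ell$-Lipschitz.

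By Lemma 2.3 again, the sets $q(U_{\sigma(i,t)})$ shrink to $\gamma(t)$. Lower semicontinuity gives $\liminf_i g_{\sigma(i,t)}\ge g(\gamma(t))$. By Fatou's lemma,

$$\liminf_i\operatorname{cost}(\gamma_i)=\liminf_i\ \ell_i\int_0^1g_{\sigma(i,t)}\,dt\ \ge\int_0^1g(\gamma)\,|(f\circ\gamma)'|\,dt\ \ge\ u(x)-u(\gamma(0)).$$

Since $x_i\to\gamma(0)$ in $K$, we have $u(x_i)\to u(\gamma(0))$. This contradicts (1).

By bounded convergence, we can now fix $K$ and $i$ so that $\|u_i\circ\pi_i-u\|$ is as small as we wish.

*Step 3: sampling at a finer level.* Let $\eta>0$. On each $k$-simplex $\sigma$ of $N_i$, change $u_i$ by at most $\eta$ so that it becomes smooth in the interior and $(g_\sigma+\eta)$-Lipschitz, with the same boundary values. To do so, mollify at sufficiently small radii and patch with a locally finite partition of unity of the interior.

For $j>i$ put $w^j_b=u_i(\pi_{ij}(b))$. Let $x$ be regular. By Lemma 2.6, the vertices of $\sigma_j(x)$ go to those of a congruent simplex inside $\sigma_i(x)$, which contains the interior point $\pi_i(x)$. The coordinates of $\nabla w^j(x)$ are difference quotients of $u_i$ along its edges. They are thus bounded uniformly in $j$ and $x$, and converge to the coordinates of $\nabla u_i(\pi_i(x))$. Likewise $I_jw^j(x)\to u_i(\pi_i(x))$. Since $g_{\sigma_i(x)}\le g(x)$, dominated convergence gives

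$$I_jw^j\to u_i\circ\pi_i\ \text{ in }H,\qquad\lim_jQ_j(w^j)\le\int(g+\eta)^2\,d\mu.$$

Taking $\eta$ small and $j$ large finishes the proof. □

### 3.3 Convergence of Eigenvalues and Eigenspaces

Define two finite-rank operators on $\mathcal H$, both between $0$ and $1$:

$$\widehat G_i=J_i(1+A_i)^{-1}J_i^*,\qquad\langle w,G_iw\rangle=\sup_u\big\{2\langle w,I_iu\rangle-Q_i(u)-\|I_iu\|^2\big\}.$$

The first is the resolvent of the graph, and the second is its finite element counterpart.

**Lemma 3.4.** *The energy $E$ is the quadratic form of a self-adjoint operator $\Delta\ge0$ on $H$. The operators $G_i$ increase strongly to $G_\infty:=(1+\Delta)^{-1}$, extended by zero on $H^\perp$. Moreover $\|\widehat G_i-G_i\|\le11\varepsilon_i$.*

*Proof.* By Lemma 3.2(2) the $G_i$ increase, so they have a strong limit $G_\infty$. Lemma 3.2(3) and Prop. 3.3 give

$$\langle w,G_\infty w\rangle=\sup_{u\in H}\{2\langle w,u\rangle-E(u)-\|u\|^2\}.$$

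A proper, convex, lower semicontinuous functional equals its biconjugate. Hence $E(u)+\|u\|^2=\|G_\infty^{-1/2}u\|^2$, with value $\infty$ off the range of $G_\infty^{1/2}$. By Lemma 2.3, every continuous function on $R$ is a uniform limit of functions $I_iu$. So this form is densely defined, which proves the first two claims.

For the last claim we may assume $\varepsilon_i\le1/4$. Give the vertex functions the inner product with quadratic form $Q_i(u)+\|u\|_i^2$, and write $\dagger$ for the corresponding adjoint. Then $\|J_i\|\le1$, $\|I_i-J_i\|\le\varepsilon_i$, and

$$\widehat G_i=J_iJ_i^\dagger,\qquad G_i=I_i\,(1+I_i^\dagger I_i-J_i^\dagger J_i)^{-1}I_i^\dagger.$$

Both $\|I_i^\dagger I_i-J_i^\dagger J_i\|$ and $\|I_iI_i^\dagger-J_iJ_i^\dagger\|$ are at most $9\varepsilon_i/4$. The Neumann series gives $\|\widehat G_i-G_i\|\le(\frac94+\frac{25}{16}\cdot\frac{36}7)\varepsilon_i\le11\varepsilon_i$. □

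We call $\Delta$ the *Reeb Laplacian* and write $\lambda_1\le\lambda_2\le\cdots$ for its min-max values. For $i\le\infty$, let $s_1(G_i)\ge s_2(G_i)\ge\cdots$ be the max-min values of $G_i$. Strong convergence is uniform on the unit sphere of a finite-dimensional subspace, so

$$s_m(G_i)\uparrow s_m(G_\infty)=(1+\lambda_m)^{-1}.\tag{2}$$

A *separated group* is an index set $\{l+1,\dots,m\}$ with $\lambda_m<\lambda_{m+1}$, and with $\lambda_l<\lambda_{l+1}$ unless $l=0$. Its min-max values are eigenvalues, possibly repeated. Fix such a group. For large $i$, let $P_i$ and $\widehat P_i$ be the corresponding spectral projections of $G_i$ and $\widehat G_i$. Put $\Lambda_i=s_1(G_i)+\dots+s_m(G_i)$.

**Lemma 3.5.** *There are $C$ and $i_0$ such that, for $i_0\le i\le j\le\infty$,*

$$\|P_j-P_i\|^2\le C\,\|G_j-G_i\|\,(\Lambda_j-\Lambda_i),\qquad\|\widehat P_i-P_i\|\le C\varepsilon_i.$$

*Proof.* First let $l=0$. By (2), there is $\tau>0$ with $s_m(G_i)\ge s_{m+1}(G_\infty)+\tau$ for large $i$. Following Davis and Kahan [12], put $Z=(1-P_j)P_i$. Then

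$$ZG_i-G_jZ=(1-P_j)(G_i-G_j)P_i.$$

Also $\|ZG_i\|\ge s_m(G_i)\|Z\|$ and $\|G_jZ\|\le s_{m+1}(G_j)\|Z\|$. The projections have equal finite rank, so

$$\tau\|P_j-P_i\|=\tau\|Z\|\le\|(G_j-G_i)P_i\|.$$

Since $G_j-G_i\ge0$, Ky Fan's maximum principle gives

$$\|(G_j-G_i)P_i\|^2\le\|G_j-G_i\|\operatorname{tr}\big(P_i(G_j-G_i)P_i\big)\le\|G_j-G_i\|(\Lambda_j-\Lambda_i).$$

This proves the first bound. The estimate for $Z$, with $\widehat G_i$ in place of $G_j$, and Lemma 3.4 prove the second.

For $l>0$, subtract the projections for the first $l$ indices from those for the first $m$. By monotonicity, the sum of the first $l$ max-min values increases by at most $\Lambda_j-\Lambda_i$. □

**Theorem 1.** *For every $X$, $\mu$ and $f$ as in Section 2, the mapper Laplacians $A_i$ converge to the Reeb Laplacian as follows.*

1. *$\widehat G_i\to G_\infty$ strongly, and $\lambda^i_m\to\lambda_m$ for every $m$.*
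2. *For every $m$ and all $i<j\le\infty$, with $\lambda_m^\infty=\lambda_m$,*
$$\frac1{1+\lambda_m^j}\ \ge\ \frac1{1+\lambda_m^i}-17\sqrt k\,h_i.$$
3. *For every separated group, $\|\widehat P_i-P_\infty\|\to0$. The images under $I_i$ of the corresponding eigenspaces of $A_i$ also converge to the range of $P_\infty$.*

*Proof.* Parts (1) and (2) follow from Lemma 3.4 and Eq. (2), since $s_m(\widehat G_i)=(1+\lambda^i_m)^{-1}$ and $11(\varepsilon_i+\varepsilon_j)\le17\varepsilon_i$. Part (3) follows from Lemma 3.5 with $j=\infty$, and from Lemma 3.2(4). □

**Remark 1.** There is no uniform rate, even for $f(x)=x$ on $[0,1]$ and densities between $1/2$ and $3/2$. The density $1+\frac12\operatorname{sign}\sin(2^j\pi x)$ gives the same graphs as the uniform density at all levels $i<j$. Yet as $j\to\infty$, one-dimensional homogenization multiplies the limiting eigenvalues by the harmonic mean $3/4$.

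### 3.4 Convergence of Double Cascade

Without a rate we cannot simply sum the increments $\|P_{i+1}-P_i\|$. We use monotonicity a second time instead. Put

$$\mathfrak m=\sum_{n\ge1}\frac1{n(1+\lambda_n)}.$$

This is finite if, for instance, $\lambda_n\ge(\log n)^{1+\epsilon}$ for large $n$.

**Lemma 3.6.** *If $\mathfrak m<\infty$, then for $i_0\le i<j<\infty$,*

$$\|P_jP_{j-1}\cdots P_i-P_jP_i\|\le C\,\mathfrak m\,(\Lambda_j-\Lambda_i).$$

*Proof.* Consider any levels $i=t_0<\dots<t_n=j$ with $n\ge2$. Put

$$B_r=G_{t_r}-G_{t_{r-1}}\ge0,\qquad d_r=\|P_{t_r}-P_{t_{r-1}}\|,\qquad\Sigma_n=\sum_{r\le n}(1+\lambda_r)^{-1}.$$

Choose a top eigenvector of each $B_r$, and let $\Pi$ project onto their span. Since $\Pi$ has rank at most $n$,

$$\sum_r\|B_r\|\le\sum_r\operatorname{tr}(\Pi B_r)\le\operatorname{tr}(\Pi G_\infty)\le\Sigma_n.$$

Lemma 3.5 and Cauchy–Schwarz give $(\sum_rd_r)^2\le C\Sigma_n(\Lambda_j-\Lambda_i)$. Some $r<n$ satisfies $d_r+d_{r+1}\le\frac2{n-1}\sum_sd_s$, and for this $r$,

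$$d_rd_{r+1}\le\frac{C\,\Sigma_n}{(n-1)^2}(\Lambda_j-\Lambda_i).$$

Deleting $P_{t_r}$ from the product $P_{t_n}\cdots P_{t_0}$ changes it by at most

$$\|P_{t_{r+1}}(1-P_{t_r})\|\,\|(1-P_{t_r})P_{t_{r-1}}\|\le d_rd_{r+1}.$$

Start with all levels from $i$ to $j$, and delete factors in this way until two remain. Each $n$ occurs at most once, and

$$\sum_{n\ge2}\frac{\Sigma_n}{(n-1)^2}\le4\sum_r\frac1{1+\lambda_r}\sum_{n\ge r}\frac1{n^2}\le8\mathfrak m.\qquad\square$$

Let $V_i$ be the span of the eigenvectors of $A_i$ in the fixed group. Given $u^i\in V_i$, *double cascade* [22, Alg. 2] defines $u^{j+1}$, for $j\ge i$, as the projection of $p^*u^j$ onto $V_{j+1}$. The projection is orthogonal for $\|\cdot\|_{j+1}$.

**Theorem 2.** *Suppose $\mathfrak m<\infty$, and fix a separated group and any parent maps. For all large $i$ and every $u^i\in V_i$, the cascaded functions $I_ju^j$ converge in $L^2(\mu)$ to some $u^\infty$ in the range of $P_\infty$. With $C$ independent of $i$ and of the parent maps,*

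$$\|u^\infty-P_\infty I_iu^i\|\le C\Big(h_i+\sum_{r\le m}|\lambda_r^i-\lambda_r|\Big)\|u^i\|_i.$$

*The map $u^i\mapsto u^\infty$ is a linear isomorphism onto that range, and is an isometry up to $o(1)$ as $i\to\infty$. In particular a cascaded basis converges to a basis.*

*Proof.* Put $z_j=J_ju^j$, so that $z_{j+1}=\widehat P_{j+1}J_{j+1}p^*u^j$. On $V_j$ we have $Q_j\le C\|\cdot\|_j^2$. Lemmas 3.2(4) and 3.5 therefore give

$$\|z_{j+1}-P_{j+1}z_j\|+\|z_j-P_jz_j\|\le C\varepsilon_j\|z_j\|.$$

Since $\sum_{j\ge i}\varepsilon_j=2\varepsilon_i$, it follows that $\|z_j\|\le C\|z_i\|$ and $\|z_j-P_j\cdots P_iz_i\|\le C\varepsilon_i\|z_i\|$. Lemma 3.6 yields

$$\|z_j-P_jz_i\|\le C(\varepsilon_i+\Lambda_\infty-\Lambda_i)\|z_i\|\qquad(j>i).\tag{3}$$

This also holds with any later level in place of $i$. The right side then tends to zero, while $P_j\to P_\infty$ in norm. Hence $(z_j)$ is Cauchy. Its limit lies in the range of $P_\infty$, and by Lemma 3.2(4) it is also the limit of $I_ju^j$.

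Letting $j\to\infty$ in (3) gives the stated bound, because $\Lambda_\infty-\Lambda_i\le\sum_{r\le m}|\lambda^i_r-\lambda_r|+11m\varepsilon_i$. Finally, (3) and Thm. 1(3) give $\|u^\infty-z_i\|=o(1)\|z_i\|$, and the two spaces have the same dimension. □

## 4 Results for Sampled Data

### 4.1 Sampled Mapper Graphs

Let $\mu_n$ be the empirical measure of the first $n$ points of an i.i.d. sequence with law $\mu$. In this subsection $h=h(n)$ and $\delta=\delta(n)$ are the mesh and linkage scale. The clusters are the $\delta$-components of the sample points in each $f^{-1}(S_v)$, and edges have weight $\mu_n(a\cap b)$. Vertices of degree zero are discarded. We allow two kinds of cover.

* **(S)** The stars and edges of Section 2, with no further hypothesis.
* **(I)** For $k=1$ and any fixed $\kappa>1$, the open intervals $S_v$ of length $\kappa h$ centered at $v\in h\mathbb Z$, with every intersection giving an edge. Here we assume that $f_*\mu$ is absolutely continuous and that $\Delta$ has compact resolvent.

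Let $\mathcal E(z)$ be the set of label pairs $\{v,v'\}$ that are allowed as edges and have $z\in S_v\cap S_{v'}$. Off the hyperplanes or endpoints, define $\alpha$ and $\beta$ by

$$\sum_{\mathcal E(z)}(v-v')\otimes(v-v')=h^2\alpha(z)\,\mathrm{Id},\qquad\beta(z)=2|\mathcal E(z)|.$$

In case (S) they are the constants $\bar\alpha=1$ and $\bar\beta=2k$. In case (I) they are bounded and $h$-periodic, with means

$$\bar\alpha=\sum_{s\ge1}s^2(\kappa-s)_+,\qquad\bar\beta=2\sum_{s\ge1}(\kappa-s)_+.$$

Sampled clusters can be wrong near the boundary of a cover set. The following partition of unity avoids that boundary at almost no cost in energy.

**Lemma 4.1.** *For small $\eta>0$ there are a Lipschitz partition of unity $\{\varphi_v^\eta\}$ of $\mathbb R^k$ and open sets $S_v^\eta\supset\operatorname{supp}\varphi_v^\eta$ at distance at least $c_\eta h$ from the complement of $S_v$, with the following property. If $z,z'$ lie outside an $f_*\mu$-null set and $|z-z'|<c_\eta h$, then any function $\sum_vu_v\varphi_v^\eta$ has, near $z$, squared Lipschitz constant at most*

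$$K_\eta\,\frac{\alpha(z)}{\bar\alpha}\cdot\frac1{\bar\alpha h^2}\sum_{\mathcal E(z')}(u_v-u_{v'})^2.$$

*The constants $c_\eta>0$ and $K_\eta$ do not depend on $h$, and $K_\eta\to1$ as $\eta\to0$.*

*Proof.* (S) On each $k$-simplex, let $\Theta$ be dilation by $1+\eta$ about the barycenter, followed by nearest-point projection onto the simplex. This map is $(1+\eta)$-Lipschitz.

The outer normals of distinct facets have nonpositive inner products. A point differs from its projection by a nonnegative combination of the normals of the facets containing the projection. Hence a point on or beyond the hyperplane of a facet projects into that facet. It follows that $\varphi_v\circ\Theta=0$ wherever $\varphi_v\le\eta':=\eta/((1+\eta)(k+1))$. In particular $\Theta$ preserves faces, and by reflection symmetry it is well defined on $\mathbb R^k$.

Take $\varphi_v^\eta=\varphi_v\circ\Theta$ and $S_v^\eta=\{\varphi_v>\eta'/2\}$. Near $z$, the map $\Theta$ takes values in the face spanned by those $v$ with $z\in S^\eta_v$. All these stars contain $z'$, so this is a face of the simplex containing $z'$. On that simplex, $\sum u_v\varphi_v$ has squared slope $h^{-2}\sum_{\mathcal E(z')}(u_v-u_{v'})^2$. So $K_\eta=(1+\eta)^2$ works.

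(I) Define $\phi_v$ to vanish to the left of $S_v$ and to satisfy

$$\phi_v'=\frac1{\bar\alpha h^2}\sum_{v'\ne v}(v-v')\,1_{S_v\cap S_{v'}}.$$

The two terms $v'=v\pm sh$ contribute a nonnegative trapezoid vanishing outside $S_v$, with integral $hs^2(\kappa-s)_+/\bar\alpha$. Thus $\int\phi_v=h$. Also $\sum_v\phi_v'=0$ by antisymmetry, so $\sum_v\phi_v=1$. The derivative of $\sum u_v\phi_v$ at $z$ is

$$(\bar\alpha h^2)^{-1}\sum_{\mathcal E(z)}(v-v')(u_v-u_{v'}),$$

and Cauchy–Schwarz gives the desired bound with $z'=z$ and constant one.

Let $\varphi_v^\eta$ be this construction for $\kappa-\eta$, and let $S_v^\eta$ be the concentric interval of length $(\kappa-\eta/2)h$. The pairs active at $z$ for $\kappa-\eta$ belong to $\mathcal E(z)\cap\mathcal E(z')$. Since $\bar\alpha$ is continuous in $\kappa$, the claim follows. □

**Theorem 3.** *Suppose that $h\to0$ and $\delta\to0$, and that there are radii $r=r(n)\le\delta$ with*

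$$\sup_{\operatorname{dist}(x,x')\le r}|f(x)-f(x')|=o(h),\qquad\frac n{\log n}\inf_{x\in X}\mu\big(B(x,r/10)\big)\to\infty.\tag{4}$$

*In cases (S) and (I), almost surely, the $m$-th eigenvalue $\widehat\lambda_m$ of $\bar\beta(\bar\alpha h^2)^{-1}L_{rw}$ converges to $\lambda_m$ for every $m$.*

*If $u$ lies in the eigenspace of $\Delta$ for a separated group, then almost surely there are $u^{(n)}$ in the span of the graph eigenvectors with the same indices such that, summing over ordered adjacent pairs,*

$$\sum_{a\sim b}\int_{a\cap b}|u^{(n)}_a-u|^2\,d\mu_n\to0.$$

*Proof.* For a vertex function $u$ and a sample point $y$, let $\mathsf e_u(y)$ and $\mathsf m_u(y)$ be the sums of $(u_a-u_b)^2$ and of $u_a^2+u_b^2$ over the edges with $y\in a\cap b$. The rescaled Laplacian has form and norm

$$\widehat Q(u)=\frac1{\bar\alpha h^2}\int\mathsf e_u\,d\mu_n,\qquad|u|_n^2=\frac1{\bar\beta}\int\mathsf m_u\,d\mu_n.$$

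*Step 1: a coupling.* Partition $X$ into the Voronoi cells of a maximal $r/5$-separated set. Each cell $Y$ has diameter less than $r/2$ and contains a ball of radius $r/10$. By (4), Chernoff's bound and Borel–Cantelli, almost surely $\mu_n(Y)/\mu(Y)\to1$ uniformly over cells. The measure

$$\Gamma_n=\sum_Y\frac{\mu|_Y\otimes\mu_n|_Y}{\mu_n(Y)}$$

on pairs $(x,y)$ then has marginals $\mu$ and $(1+o(1))\mu_n$.

For $\chi\in L^1(\mu)$ we have

$$\int\alpha(f(x))\chi(x)\,d\mu\to\bar\alpha\int\chi\,d\mu,\qquad\int\alpha(f(y))\chi(x)\,d\Gamma_n\to\bar\alpha\int\chi\,d\mu,\tag{5}$$

and likewise for $\beta$. This is trivial in case (S). In case (I) the first limit is the Riemann–Lebesgue lemma for periodic functions, since $f_*(\chi\mu)$ has an integrable density. The two integrands differ only if $f(x)$ is within $o(h)$ of an endpoint, and the measure of this event tends to zero.

*Step 2: the upper bound.* Fix a level $i$ of the tower of Section 2 and a vertex function $w$ there. Mollify the functions of Lemma 4.1(S), at mesh $h_i$, with radius much smaller than $\eta h_i$. This gives a smooth partition of unity $\{\chi_v\}$ with compact supports in the stars. Put

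$$\Psi_x=\sum_{a:\,x\in U_a}w_a\chi_{v(a)},\qquad\bar w(x)=\Psi_x(f(x)),\qquad\xi(x)=\nabla\Psi_x(f(x)).$$

Both $\bar w$ and $\xi$ are continuous. As $\eta\to0$ they converge boundedly to $I_iw$ and $\nabla w$ at regular points, and hence in $L^2(\mu)$.

For a sampled cluster $b$, define $\widehat w_b=\Psi_y(v(b))$ using any $y\in b$. For large $n$ this is independent of $y$. Indeed, if $\chi_v(v(b))\ne0$, then $f(b)$ lies in the level-$i$ star of $v$, and $b$ lies in a single level-$i$ cluster with label $v$. Taylor's formula gives

$$\widehat w_b=\bar w(y)+\xi(y)\cdot(v(b)-f(y))+O(h^2)\qquad(y\in b).\tag{6}$$

Hence $\mathsf e_{\widehat w}=h^2\alpha(f)|\xi|^2+O(h^3)$ and $\mathsf m_{\widehat w}=\beta(f)\bar w^2+O(h)$. By (5) and uniform continuity,

$$\widehat Q(\widehat w)\to\|\xi\|^2,\qquad|\widehat w|_n\to\|\bar w\|.\tag{7}$$

The construction is linear in $w$. When $\lambda_m<\infty$, apply it to the span of the first $m$ eigenvectors of $A_i$. Let $n\to\infty$, then $\eta\to0$, then $i\to\infty$. Thm. 1 and Lemma 3.2(4) give $\limsup\widehat\lambda_m\le\lambda_m$.

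*Step 3: interpolation.* Fix $\eta$ and let $n$ be large. If $f(x)\in S_v^\eta$, the sample points at distance less than $r/2$ from $x$ form a nonempty subset of one cluster $a_v(x)$ with label $v$. The map $a_v$ is locally constant on $f^{-1}(S^\eta_v)$, so it descends to a locally constant map on the corresponding open subset of $R$.

For a vertex function $u$, extended by zero to discarded vertices, put

$$\tilde u(x)=\sum_v\varphi_v^\eta(f(x))\,u_{a_v(x)}.$$

Locally on $R$ this is a function as in Lemma 4.1 composed with $f$. Let $g_u(x)$ be the infimum of the Lipschitz constants of that function on neighborhoods of $f(x)$. Then $g_u$ is upper semicontinuous and is an upper gradient of $\tilde u$. For $\Gamma_n$-almost every $(x,y)$, the point $y$ belongs to all the clusters $a_v(x)$. Lemma 4.1 therefore gives

$$g_u(x)^2\le K_\eta\,\frac{\alpha(f(x))}{\bar\alpha}\cdot\frac{\mathsf e_u(y)}{\bar\alpha h^2}.\tag{8}$$

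Moreover $|u_a-\tilde u(x)|\le C\mathsf e_u(y)^{1/2}$ for every cluster $a$ containing $y$. By Minkowski's inequality, uniformly in $u$,

$$(1+o(1))|u|_n=\Big(\int\frac{\beta(f(y))}{\bar\beta}\,\tilde u(x)^2\,d\Gamma_n\Big)^{1/2}+O\big(h\,\widehat Q(u)^{1/2}\big).\tag{9}$$

*Step 4: the lower bound.* Pass to a subsequence on which $\widehat\lambda_m$ tends to its lower limit $\lambda$, which we may assume finite. On the span of the first $m$ eigenvectors, (9) gives $|u|_n\le C\|\tilde u\|$. So the image $M_n\subset H$ of this span has dimension $m$.

In case (S), (8) and (9) give $E\le(K_\eta\lambda+o(1))\|\cdot\|^2$ on $M_n$. Hence $\lambda_m\le K_\eta\lambda$.

In case (I), they give $E\le C\|\cdot\|^2$ on $M_n$. By compactness, along a subsequence, orthonormal bases of $M_n$ converge to a basis of an $m$-dimensional space $M_\infty$. Let $w=\lim\tilde u_n\in M_\infty$. By (5) and (9), $|u_n|_n\to\|w\|$. Let $g$ be a weak subsequential limit of the $g_{u_n}$. Mazur's lemma gives $E(w)\le\|g\|^2$. By (8), Cauchy–Schwarz and (5),

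$$\|g\|^2=\lim\int g_{u_n}\,g\,d\mu\le\limsup\big(K_\eta\widehat Q(u_n)\big)^{1/2}\|g\|\le(K_\eta\lambda)^{1/2}\|w\|\,\|g\|.$$

So again $\lambda_m\le K_\eta\lambda$. Letting $\eta\to0$ proves convergence of eigenvalues in both cases.

*Step 5: eigenvectors.* Let $\widehat V^m$ be the span of the first $m$ graph eigenvectors. Expansion in an eigenbasis shows that orthonormal vectors $z_1,\dots,z_m$ satisfy

$$(\widehat\lambda_{m+1}-\widehat\lambda_m)\sum_{s\le m}\operatorname{dist}(z_s,\widehat V^m)^2\le\sum_{s\le m}\big(\widehat Q(z_s)-\widehat\lambda_s\big).\tag{10}$$

Let $u_1,\dots,u_m$ be the first orthonormal eigenfunctions of $\Delta$, and let $\epsilon>0$. Prop. 3.3, Lemma 3.2(2) and Step 2 provide $w_1,\dots,w_m$, at a common level, with $\|\bar w_s-u_s\|\le\epsilon$ and $\|\xi_s\|^2\le\lambda_s+\epsilon$.

By (7), for large $n$ the $\widehat w_s$ are orthonormal up to $O(\epsilon)$, with energies at most $\lambda_s+O(\epsilon)$. Apply Gram–Schmidt, and use (10) for $m$ and, if $l>0$, for $l$. This shows that for $l<s\le m$, the vector $\widehat w_s$ is within $O(\sqrt\epsilon)$ of $\widehat V^m\ominus\widehat V^l$. By (6) and the strong law of large numbers, $\widehat w_s$ approximates $u_s$ on the sample within $O(\epsilon)$. Let $\epsilon\to0$ along a sequence. □

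Scales satisfying (4) exist for every $\mu$ and $f$. If $f$ is Lipschitz and $\mu(B(x,r))\ge cr^d$ for small $r$, it suffices that $h$ and $\delta$ tend to zero more slowly than $(\log n/n)^{1/d}$.

### 4.2 A Universally Consistent Graph

The scales in (4) depend on $\mu$. For Euclidean data, a small added edge weight removes this dependence.

Let $\mu$ be any Borel probability measure on $[0,1]^k$. Take $X=\operatorname{supp}\mu$ and $f(x)=x-\theta$, with $\theta$ uniform in $[0,1]^k$ and independent of the sample. Then $R=X$, and $E$ is the Cheeger energy of $(X,|\cdot|,\mu)$.

Choose a dyadic $h\le1$ with $n^{-1/(8k)}\le h<2n^{-1/(8k)}$. On the grid graph $h\mathbb Z^k\cap[-1,1]^k$, whose degree is at most $2k$, put

$$\widehat W_{vv'}=f_*\mu_n(S_v\cap S_{v'}),\qquad\widehat D_v=\sum_{v'\sim v}\widehat W_{vv'}.$$

Each sample point contributes to exactly $k$ edges.

**Theorem 4.** *For every Borel probability measure $\mu$ on $[0,1]^k$ and every $m$, the $m$-th min-max value of*

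$$\frac{h^{-2}\sum_{\{v,v'\}}(\widehat W_{vv'}+n^{-1/6})(u_v-u_{v'})^2}{(2k)^{-1}\sum_v\widehat D_vu_v^2}$$

*converges almost surely to the $m$-th min-max value of the Cheeger Laplacian of $\mu$.*

*Proof.* Write $\widehat Q(u)$ for the numerator and $|u|_n^2$ for the denominator. The grid has $N=O(n^{1/8})$ vertices. Use the tower with $\delta_i=3\sqrt k\,h_i$, whose clusters are the nonempty sets $f^{-1}(S_v)$.

For the upper bound, take $w$ in the span of the first $m$ eigenvectors at a fixed level $i$. Extend it by zero to the other lattice points, interpolate affinely, and restrict to the fine grid. The numerator is $\int|\nabla w|^2d\mu_n+O(Nn^{-1/6})$, and the denominator is $\int(I_iw)^2d\mu_n+O(h)$. Apply the strong law, then let $i\to\infty$ using Thm. 1 and Lemma 3.2(4).

For the lower bound, let $j$ be the level with $h_j=h$. By Hoeffding's inequality and Borel–Cantelli, eventually every $\widehat W_{vv'}$ is within $\zeta=(\log n/n)^{1/2}$ of its population value. Hence $\widehat Q\ge Q_j$. The added weights give $(\max u-\min u)^2\le Nn^{1/6}\widehat Q(u)$. Also $\max|u|\le\|u\|_j+\max u-\min u$. Therefore

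$$|u|_n^2\le\|u\|_j^2+N\zeta\max u^2\le(1+2N\zeta)\|u\|_j^2+2N^2\zeta n^{1/6}\,\widehat Q(u).$$

Both $N\zeta$ and $N^2\zeta n^{1/6}$ tend to zero. Consider an $m$-dimensional space on which the quotient is at most a fixed $\lambda$. Restriction to the level-$j$ vertices is then injective on it, and $Q_j\le(1+o(1))\lambda\|\cdot\|_j^2$ there. So $\lambda^j_m\le(1+o(1))\lambda$, and Thm. 1 finishes the proof. □

### 4.3 Examples

**Example 1 (Lipschitz filters).** Let $X$ be a compact Riemannian $d$-manifold, let $\mu$ have a density bounded above and below, and let $f$ be Lipschitz. Lipschitz curves in $X$ project to curves allowed in Def. 2.2. So if $g$ is an upper gradient on $R$, then $\operatorname{Lip}(f)\,g$ is one on $X$. It follows that

$$\int_X|\nabla u|^2\,d\mu\le\operatorname{Lip}(f)^2E(u).$$

The min-max principle and Weyl's law give $\lambda_m\ge cm^{2/d}$ for large $m$. Thus $\Delta$ has compact resolvent and $\mathfrak m<\infty$. Double cascade converges for every separated group, however complicated the critical set of $f$ may be.

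**Example 2 (Morse filters).** Suppose in addition that $X$ is closed, $d\ge2$, the density is smooth, and $f$ is a scalar Morse function. Then $R$ is a finite graph. On an edge $e$, parametrized by $t=f$, the measure has a density $\rho_e(t)$. It is the integral over the contour of the data density divided by $|\nabla f|$. Here

$$E(u)=\sum_e\int_e|u'|^2\rho_e\,dt,\qquad\Delta u=-\rho_e^{-1}(\rho_eu')',$$

with continuity and conservation of the flux $\rho_eu'$ at interior vertices, and zero flux at leaves. Since $f_*\mu$ is absolutely continuous, Thm. 3 applies with every fixed overlap. This is the convergence suggested in [22]. The operator resembles the averaged generators of Freidlin and Wentzell [16], but has different edge conductances.

**Example 3 (Data of mixed dimension).** If $f$ is the inclusion of $X\subset\mathbb R^k$, then $E$ is the tangential energy of [4]. On a smooth submanifold with smooth positive density $\rho$, it gives $\Delta u=-\rho^{-1}\operatorname{div}(\rho\nabla u)$. Thms. 1, 3 and 4 apply equally to unions of pieces of different dimensions, to cusps, and to densities that vanish or blow up. The normalization $2k/h^2$ is the same in every case.

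## 5 Discussion and Conclusion

Overlap weights make the mapper energy an exact finite element energy on nested spaces. This is why the limit exists without regularity assumptions. It also gives a precise form to the spectral persistence proposed in [22]. By Thm. 1(2), refinement can reveal new small eigenvalues, but up to an error of order $h$ in the resolvent it cannot remove those already seen. By Thm. 2, under the condition $\mathfrak m<\infty$, the associated bases can be followed all the way to the Reeb space.

The results have limits. They concern overlap weights, and say nothing about the kernel weights that [22] places on cover trees. For $k\ge2$ they use star covers rather than boxes. On fractals such as the Cantor square the energy $E$ vanishes, and Thm. 1 then says only that each eigenvalue of $L_{rw}$ is $o(h^2)$. Finally, we do not know whether the condition $\mathfrak m<\infty$ can be removed from Thm. 2.

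## References

[1] Ambrosio, L., Colombo, M., Di Marino, S.: Sobolev spaces in metric measure spaces: reflexivity and lower semicontinuity of slope. Advanced Studies in Pure Mathematics 67, 1–58 (2015)

[2] Ambrosio, L., Gigli, N., Savaré, G.: Density of Lipschitz functions and equivalence of weak gradients in metric measure spaces. Revista Matemática Iberoamericana 29, 969–996 (2013)

[3] Belkin, M., Niyogi, P.: Convergence of Laplacian eigenmaps. In: Advances in Neural Information Processing Systems, pp. 129–136 (2007)

[4] Bouchitté, G., Buttazzo, G., Seppecher, P.: Energies with respect to a measure and applications to low dimensional structures. Calculus of Variations and PDE 5, 37–54 (1997)

[5] Brandts, J., Korotov, S., Křížek, M., Šolc, J.: On nonobtuse simplicial partitions. SIAM Review 51, 317–335 (2009)

[6] Brown, A., Bobrowski, O., Munch, E., Wang, B.: Probabilistic convergence and stability of random mapper graphs. Journal of Applied and Computational Topology 5, 99–140 (2021)

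[7] Bungert, L., Slepčev, D.: Convergence of graph Dirichlet energies and graph Laplacians on intersecting manifolds of varying dimensions. arXiv:2509.24458 (2025)

[8] Burago, D., Ivanov, S., Kurylev, Y.: A graph discretization of the Laplace–Beltrami operator. Journal of Spectral Theory 4, 675–714 (2014)

[9] Carrière, M., Michel, B., Oudot, S.: Statistical analysis and parameter selection for Mapper. Journal of Machine Learning Research 19(12), 1–39 (2018)

[10] Cheeger, J.: Differentiability of Lipschitz functions on metric measure spaces. Geometric and Functional Analysis 9, 428–517 (1999)

[11] Cheeger, J., Kleiner, B.: Realization of metric spaces as inverse limits, and bilipschitz embedding in $L_1$. Geometric and Functional Analysis 23, 96–133 (2013)

[12] Davis, C., Kahan, W.M.: The rotation of eigenvectors by a perturbation III. SIAM Journal on Numerical Analysis 7, 1–46 (1970)

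[13] Dey, T.K., Mémoli, F., Wang, Y.: Multiscale mapper: topological summarization via codomain covers. In: ACM-SIAM Symposium on Discrete Algorithms, pp. 997–1013 (2016)

[14] Divol, V.: Spectral stability of empirical metric-measure Laplacians. arXiv:2608.23150 (2026)

[15] Eriksson-Bique, S.: Density of Lipschitz functions in energy. Calculus of Variations and PDE 62, article 60 (2023)

[16] Freidlin, M.I., Wentzell, A.D.: Random perturbations of Hamiltonian systems. Memoirs of the American Mathematical Society 109(523) (1994)

[17] García Trillos, N., Gerlach, M., Hein, M., Slepčev, D.: Error estimates for spectral convergence of the graph Laplacian on random geometric graphs toward the Laplace–Beltrami operator. Foundations of Computational Mathematics 20, 827–887 (2020)

[18] Gigli, N., Pasqualetto, E.: Behaviour of the reference measure on RCD spaces under charts. Communications in Analysis and Geometry 29, 1391–1414 (2021)

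[19] Gohberg, I.C., Krein, M.G.: Theory and Applications of Volterra Operators in Hilbert Space. American Mathematical Society (1970)

[20] Inagaki, M.: Spectral convergence of graph Laplacians with Ricci curvature bounds and in non-collapsed Ricci limit spaces. arXiv:2506.07427 (2025)

[21] Lu, J.: Graph approximations to the Laplacian spectra. arXiv:1910.09224 (2019)

[22] Mike, J.L., Perea, J.A.: Geometric data analysis across scales via Laplacian eigenvector cascading. arXiv:1812.02139, version of December 2018

[23] Munch, E., Wang, B.: Convergence between categorical representations of Reeb space and mapper. In: Symposium on Computational Geometry, pp. 53:1–53:16 (2016)

[24] Oulhaj, Z., Carrière, M., Michel, B.: Gromov–Wasserstein bound between Reeb and Mapper graphs. arXiv:2506.02810 (2025)

[25] Petrunin, A.: On intrinsic isometries to Euclidean space. St. Petersburg Mathematical Journal 22, 803–812 (2011)

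[26] Pillaud-Vivien, L., Bach, F., Lelièvre, T., Rudi, A., Stoltz, G.: Statistical estimation of the Poincaré constant and application to sampling multimodal distributions. In: Artificial Intelligence and Statistics (2020)

[27] Simon, B.: A canonical decomposition for quadratic forms with applications to monotone convergence theorems. Journal of Functional Analysis 28, 377–385 (1978)

[28] Singh, G., Mémoli, F., Carlsson, G.: Topological methods for the analysis of high dimensional data sets and 3D object recognition. In: Eurographics Symposium on Point-Based Graphics, pp. 91–100 (2007)

[29] Whyburn, G.T.: Analytic Topology. American Mathematical Society (1942)

[30] Young, L.C.: An inequality of the Hölder type, connected with Stieltjes integration. Acta Mathematica 67, 251–282 (1936)
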